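\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cleveref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rel}{\mathsf{Rel}}

\begin{document}

\title{The Succinctness of Image-Binary Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\sloppy
\maketitle

\begin{abstract}
An image-binary automaton is a weighted automaton over the rationals that gives every word weight $0$ or~$1$.
For every~$k$ we construct one, with $2k$ states and $2k$ letters, that separates two words which no NFA with fewer than $2^k$ states separates.
Hence its language is not a Boolean combination of the languages of such NFAs, however many are used.
Nor is it the support of a polynomially ambiguous weighted automaton with fewer than $2^k$ states, over any field.
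The exponent is optimal: if the alphabet may grow with~$n$, converting $n$-state image-binary automata to any of these models, or to unambiguous automata, costs between $2^{\lfloor n/2\rfloor}$ and $\sqrt{n+1}\cdot 2^{n/2}$ states in the worst case.
Over two letters we obtain the lower bound $2^{\Omega(n/\log n)}$.
\end{abstract}

\section{Introduction} \label{sec-intro}

Kiefer and Widdershoven~\cite{KW21} introduced \emph{image-binary finite automata (IFAs)} as a relaxation of unambiguous finite automata (UFAs).
An IFA may have arbitrary rational transition weights, as long as the runs on each word add up to $0$ or~$1$.
They showed that IFAs accept exactly the regular languages, that Boolean operations on IFAs take polynomial time, and that converting an $n$-state IFA to a deterministic automaton (DFA) costs $2^n$ states in the worst case.
For the conversion to nondeterministic automata (NFAs) they deduced a super-polynomial lower bound from Raskin's theorem on complementing UFAs~\cite{Raskin18}.
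The best published lower bounds we know of arise in the same way and are quasi-polynomial~\cite{GKY22}; see also~\cite{dDNNF}.

These bounds use negative weights only once, to subtract a UFA from the constant~$1$.
So they leave a basic question open: are IFAs more than a convenient notation for combinations of classical automata?
It is conceivable that every small IFA is equivalent to a Boolean combination of small NFAs, or to a linear combination of small UFAs.
No lower bound for complementing UFAs, however strong, can exclude this.

We exclude it, with the optimal exponent.
Our main result (\Cref{thm-main}) is an IFA with $2k$ states and $2k$ letters that accepts a word~$u$ and rejects a word~$v$, although $u$ and~$v$ induce the same transition relation in \emph{every} NFA with fewer than $2^k$ states.
Conversely, every $n$-state IFA has an equivalent UFA with at most $\sqrt{n+1}\cdot 2^{n/2}$ states (\Cref{prop-upper}).
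This upper bound is a direct combination of an argument of Indzhev and Kiefer~\cite{IK22} with a theorem of Kupavskii and Weltge~\cite{KupW22}.
Thus, over unrestricted alphabets, the blowup from IFAs to NFAs is $2^{n/2}$, up to a factor $O(\sqrt n)$.

In \Cref{sec-succinctness} we show that the lower bound persists if the target automaton may itself use cancellation, provided that it is polynomially ambiguous.
This holds over every field, and even if the target only needs to be nonzero on the right words.
Leung~\cite{Leung98} separated polynomially ambiguous NFAs from general NFAs exponentially, by a rank argument.
Over fields the ambiguity hierarchy has been studied with regard to expressive power, see, e.g., \cite{PS24}.
We obtain an exponential gap in size, for a function whose Hankel matrix has small rank.
We also show that finite monoids of rational matrices, which generalise the transition monoids of UFAs~\cite{KR26}, cannot in general be simulated by Boolean matrices of subexponential dimension.
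In \Cref{sec-iba} we derive a lower bound for the image-binary B\"uchi automata of~\cite{KW21}.

Weighted automata over $\mathit{GF}(2)$ are known to be exponentially more succinct than NFAs~\cite{KP21}.
Over the rationals the usual methods meet an obstacle.
A $0/1$ matrix of rank~$n$ can be partitioned into $2^{O(\sqrt n)}$ monochromatic rectangles~\cite{ST25}, so fooling sets and rectangle covers cannot give a bound of the form $2^{\Omega(n)}$.
Our proof works with transition monoids instead.
The IFA evaluates formulas that alternate between parity and conjunction, in the manner of the classical translation of formulas to branching programs~\cite{Valiant79}.
We measure how much an NFA notices of a change in the value of a subformula, and we show that this quantity can be halved for every two levels.
We use the description of groups of relations due to Montague and Plemmons~\cite{MP69}.
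The idea of counting the recurrent classes of an idempotent that another element destroys is borrowed from recent lower bounds for two-way automata~\cite{OpenAI26}.

\section{Image-Binary Automata and Nondeterminism} \label{sec-main}

\subsection{Definitions} \label{sub-defs}

A \emph{weighted automaton} over a field~$\F$ is a tuple $\A = (Q,\Sigma,M,\alpha,\eta)$, where $Q$ and~$\Sigma$ are finite, $M : \Sigma^* \to \F^{Q\times Q}$ is a monoid morphism, $\alpha \in \F^Q$ is a row vector and $\eta \in \F^Q$ is a column vector.
It computes the function $L_\A(w) = \alpha M(w)\eta$.
Its \emph{support} is $\{w \mid L_\A(w) \neq 0\}$.
An \emph{IFA} is a weighted automaton over~$\Q$ with $L_\A(\Sigma^*) \subseteq \{0,1\}$, and it \emph{accepts} its support.

NFAs may have several initial states.
A \emph{UFA} is an NFA with at most one accepting run on each word.
Runs, cycles and strongly connected components (SCCs) of a weighted automaton are those of the NFA formed by the nonzero entries of $\alpha$, $\eta$ and the matrices $M(a)$ with $a \in \Sigma$.
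An automaton is \emph{polynomially ambiguous} if the number of accepting runs on a word is bounded by a polynomial in its length.

Write $\Rel_N$ for the monoid of binary relations on $\{1,\ldots,N\}$, composed from left to right.
For $u,v \in \Sigma^*$ write $u \equiv_N v$ if $h(u) = h(v)$ holds for every morphism $h : \Sigma^* \to \Rel_N$.
There are finitely many such morphisms, so $\equiv_N$ is a congruence of finite index.
An NFA can be padded with isolated states.
Hence, if $u \equiv_N v$, then $u$ and~$v$ induce the same transition relation in every NFA with at most $N$ states, and such an NFA accepts both words or neither.

\subsection{An Upper Bound} \label{sub-upper}

We use the following result.

\begin{theorem}[\cite{KupW22}] \label{thm-KupW}
Let $A, B \subseteq \R^d$ both span~$\R^d$, and suppose that $\langle a,b\rangle \in \{0,1\}$ for all $a \in A$ and $b \in B$.
Then $|A|\cdot|B| \le (d+1)2^d$.
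\end{theorem}

As in~\cite{IK22}, where the given automaton is a UFA, we determinise either forwards or backwards.

\begin{proposition} \label{prop-upper}
The language of an IFA with $n$ states is accepted by a UFA with at most $\sqrt{n+1}\cdot 2^{n/2}$ states.
\end{proposition}
\begin{proof}
We may assume that the language is nonempty.
Take an equivalent weighted automaton $(Q,\Sigma,M,\alpha,\eta)$ with a minimal number $d \le n$ of states.
By minimality, $A = \{\alpha M(w) \mid w \in \Sigma^*\}$ and $B = \{M(w)\eta \mid w \in \Sigma^*\}$ both span~$\Q^d$, see~\cite{BR11}, and hence~$\R^d$.
All products $ab$ with $a \in A$ and $b \in B$ are values of the automaton.
By \Cref{thm-KupW}, one of $A$ and~$B$ has at most $\sqrt{n+1}\cdot 2^{n/2}$ elements.

The set~$A$ is the state set of a DFA for the language: it starts in~$\alpha$, moves on a letter~$\sigma$ from $a$ to $aM(\sigma)$, and accepts in~$a$ if $a\eta = 1$.
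On~$B$ define an NFA with $\sigma$-transitions from $M(\sigma)b$ to~$b$, with final state~$\eta$, and with those~$b$ as initial states that satisfy $\alpha b = 1$.
Each word~$w$ labels exactly one path that ends in~$\eta$, and this path starts in $M(w)\eta$.
So this NFA is a UFA for the language.
\qed
\end{proof}

\subsection{Alternating Parity and Conjunction} \label{sub-family}

Let $\Sigma_j = \{a_1,\ldots,a_j\}$.
We define functions $f_j : \Sigma_j^* \to \Q$.
Put $f_1(a_1^t) = (-1)^t$.
For $j \ge 2$, every $w \in \Sigma_j^*$ has a unique factorisation $w = w_0 a_j w_1 \cdots a_j w_t$ with $t \ge 0$ and $w_i \in \Sigma_{j-1}^*$.
Put
\[
 f_j(w) \ = \ \prod_{i=0}^t \varphi_j(f_{j-1}(w_i))\,, \quad\text{where}\quad
 \varphi_j(x) \ = \ \begin{cases} (x+1)/2 & \text{if $j$ is even,}\\ 2x-1 & \text{if $j$ is odd.}\end{cases}
\]
By induction, $f_j$ has values in $\{-1,1\}$ if $j$ is odd, and in $\{0,1\}$ if $j$ is even.
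So odd levels compute a parity and even levels a conjunction.
As $\varphi_j(1) = 1$, every $f_j$ maps the empty word to~$1$.
Hence, for $j \ge 2$ and $w_1,\ldots,w_t \in \Sigma_{j-1}^*$,
\begin{equation} \label{eq-blocks}
 f_j(w_1 a_j \cdots w_t a_j) \ = \ \prod_{i=1}^t \varphi_j(f_{j-1}(w_i))\,.
\end{equation}
In particular, $f_j$ is multiplicative on $(\Sigma_{j-1}^* a_j)^*$.
For $k \ge 1$ define
\[
 K_k \ = \ \{w \in \Sigma_{2k}^* \mid f_{2k}(w) = 1\}\,.
\]

\begin{lemma} \label{lem-small}
The function~$f_j$ is computed by a weighted automaton~$\A_j$ over~$\Q$ with $j$~states.
In particular, $\A_{2k}$ is an IFA with $2k$ states that accepts~$K_k$.
\end{lemma}
\begin{proof}
For $\A_1$ take $\alpha_1 = \eta_1 = (1)$ and $M_1(a_1) = (-1)$.
For $j \ge 2$ write $\varphi_j(x) = cx + d$, and put
\[
 \alpha_j = \begin{pmatrix}\alpha_{j-1} & 1\end{pmatrix}, \quad
 \eta_j = \begin{pmatrix} c\,\eta_{j-1} \\ d \end{pmatrix}, \quad
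 M_j(a_i) = \begin{pmatrix} M_{j-1}(a_i) & 0 \\ 0 & 1\end{pmatrix} \text{ for } i<j,
\]
and $M_j(a_j) = \eta_j\alpha_j$.
For $w \in \Sigma_{j-1}^*$ we have $\alpha_j M_j(w)\eta_j = \varphi_j(f_{j-1}(w))$.
By the choice of $M_j(a_j)$, the weight of $w_0 a_j \cdots a_j w_t$ is the product of the weights of the~$w_i$.
\qed
\end{proof}

Unfolding the construction gives an explicit description.
The initial vector of~$\A_n$ is $(1,\ldots,1)$.
The letter~$a_j$ acts on a row vector $(x_1,\ldots,x_n)$ by overwriting each of $x_1,\ldots,x_j$ with
\begin{equation} \label{eq-explicit}
 \gamma_j\,(\theta_1 x_1 + \cdots + \theta_j x_j)\,.
\end{equation}
Here $\theta_1 = 1$ and $\gamma_1 = -1$. For $j \ge 2$ we have $\theta_j = (-1)^j$, and $\gamma_j$ is $1/2$ for even~$j$ and $1$ for odd~$j$.

\begin{example}
The IFA~$\A_2$ has $\alpha_2 = \begin{pmatrix}1&1\end{pmatrix}$ and $\eta_2 = \begin{pmatrix}1/2&1/2\end{pmatrix}^T$ and
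\[
 M_2(a_1) \ = \ \begin{pmatrix}-1&0\\0&1\end{pmatrix} \quad\text{and}\quad
 M_2(a_2) \ = \ \begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix}.
\]
Its language~$K_1$ consists of the words in which every maximal block of $a_1$s has even length.
To test whether a word is in~$K_2$, cut it into pieces at the letters~$a_4$, and cut each piece into parts at the letters~$a_3$.
The word is in~$K_2$ if and only if every piece has an even number of parts outside~$K_1$.
\end{example}

\subsection{Inseparable Words} \label{sub-inseparable}

Our main result is the following.

\begin{theorem} \label{thm-main}
Let $k \ge 1$ and $N = 2^k - 1$.
There are words $u \in K_k$ and $v \in \Sigma_{2k}^* \setminus K_k$ with $u \equiv_N v$.
\end{theorem}

We begin with some facts about relations.
Let $E \in \Rel_N$ be idempotent; in particular, $E$ is transitive.
Call a state~$p$ \emph{recurrent} if $(p,p) \in E$, and call recurrent states $p,q$ equivalent if $(p,q), (q,p) \in E$.
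The smallest state of each equivalence class is called a \emph{pivot} of~$E$.
On the pivots, $E$ is a partial order.
Moreover,
\begin{equation} \label{eq-pivot}
 \text{if $(p,q) \in E$, then $(p,r) \in E$ and $(r,q) \in E$ for some pivot~$r$.}
\end{equation}
Indeed, as $E = E^N$, there is an $E$-path with $N$ edges from $p$ to~$q$.
It repeats a state. That state is recurrent, and we can take the pivot of its class.

The next lemma is essentially due to Montague and Plemmons~\cite{MP69}; we prove the form that we need.
For a relation~$X$, the \emph{row} of~$p$ is $X[p] = \{q \mid (p,q) \in X\}$.

\begin{lemma} \label{lem-group}
Let $G \subseteq \Rel_N$ be a group with identity~$E$.
For every pivot~$p$ of~$E$ and every $g \in G$ there is a unique pivot $p\cdot g$ with $g[p] = E[p\cdot g]$.
This defines a right action of~$G$ on the pivots, and:
\begin{enumerate}
\item $(p, p\cdot g) \in g$;
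\item if $g$ fixes every pivot, then $g = E$;
\item if $g, g' \in G$ and $(p, p\cdot g) \in g'$, then $p\cdot g' = p\cdot g$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $(p,p) \in E = gEg^{-1}$.
By~\eqref{eq-pivot} there is a pivot~$r$ with $(p,r) \in gE = g$ and $(r,p) \in Eg^{-1} = g^{-1}$.
If $(p,q) \in g$, then $(r,q) \in g^{-1}g = E$.
If $(r,q) \in E$, then $(p,q) \in gE = g$.
So $g[p] = E[r]$.
Two pivots with the same row in~$E$ are equivalent, so $r$ is unique.
Clearly $p\cdot E = p$, and
\[
 (gg')[p] \ = \ (Eg')[p\cdot g] \ = \ g'[p\cdot g] \ = \ E[(p\cdot g)\cdot g']\,.
\]
So we have an action.

Item~1 holds as $p\cdot g$ is recurrent.
By~\eqref{eq-pivot}, the relation $g = Eg$ is determined by its rows at the pivots, which gives item~2.

For item~3, note that the action preserves the order: if $p,q$ are pivots with $(p,q) \in E$, then $(p, q\cdot g) \in Eg = g$ and so $(p\cdot g, q\cdot g) \in E$.
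Now suppose that $(p,p\cdot g) \in g'$.
With $r = p\cdot g'$ and $z = (g')^{-1}g$ this says $(r, r\cdot z) \in E$.
Hence $(r\cdot z^i, r\cdot z^{i+1}) \in E$ for all $i \ge 0$.
Since $z$ has finite order and $E$ is a partial order on the pivots, $r = r\cdot z$, i.e., $p\cdot g' = p\cdot g$.
\qed
\end{proof}

If an element of a group has an idempotent factor, then different pivots pass through different pivots of that factor:

\begin{lemma} \label{lem-inject}
Let $G \subseteq \Rel_N$ be a group with identity~$E$.
Let $g = XDY \in G$, where $X,D,Y \in \Rel_N$ and $D$ is idempotent.
There is an injective map~$\mu$ from the pivots of~$E$ to the pivots of~$D$ such that $(p,\mu(p)) \in XD$ and $(\mu(p), p\cdot g) \in DY$ for all pivots~$p$ of~$E$.
\end{lemma}
\begin{proof}
As $(p,p\cdot g) \in XDY$, a pivot $\mu(p)$ with the two properties exists by~\eqref{eq-pivot}.
Suppose $\mu(p) = \mu(q)$.
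Then $(p, q\cdot g) \in XDDY = g$, so $(p\cdot g, q\cdot g) \in E$.
By symmetry $(q\cdot g, p\cdot g) \in E$.
Hence $p\cdot g = q\cdot g$, and so $p = q$.
\qed
\end{proof}

For the rest of this subsection let $N = 2^k-1$, and assume, for a contradiction, that $K_k$ is a union of $\equiv_N$-classes.
Let $S$ be the finite monoid $\Sigma_{2k}^*/\mathord{\equiv_N}$.
We identify letters with their classes, and write $S_j$ for the submonoid generated by~$\Sigma_j$.
By the definition of~$\equiv_N$, two elements of~$S$ are equal if they have the same image under all morphisms $h : S \to \Rel_N$.
Fix an even number $m \ge 2$ such that $s^m$ is idempotent for all $s \in S$.

For $w \in \Sigma_j^*$ we have by~\eqref{eq-blocks}
\[
 f_{2k}(w\,a_{j+1}\cdots a_{2k}) \ = \ (\varphi_{2k}\circ\cdots\circ\varphi_{j+1})(f_j(w))\,.
\]
The maps~$\varphi_i$ are injective.
So, by our assumption, $f_j(w)$ depends only on the class of~$w$, and we may view $f_j$ as a function on~$S_j$.

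At each level we look for two elements that $f_j$ distinguishes but that are close to each other in every NFA.
Let $d \ge 0$ be a real number.
\begin{itemize}
\item For odd~$j$, a \emph{$d$-pair at level~$j$} is a pair $(\iota,\tau)$ such that $\tau$ lies in a subgroup of~$S_j$ with identity~$\iota$, we have $f_j(\iota) = 1$ and $f_j(\tau) = -1$, and for every morphism $h : S \to \Rel_N$ the relation $h(\tau)$ moves at most $d$ pivots of $h(\iota)$.
\item For even~$j$, a \emph{$d$-pair at level~$j$} is a pair $(e,x)$ of elements of~$S_j$ such that $e = e^2$ and $x = exe$, we have $f_j(e) = 1$ and $f_j(x) = 0$, and for every morphism $h : S \to \Rel_N$ at most $d$ pivots~$p$ of $h(e)$ satisfy $(p,p) \notin h(x)$.
\end{itemize}

The following lemma is the main step.
It follows a block of odd parity by the inverse block, which also has odd parity.
The conjunction stays false, but an NFA loses only those pivots whose paths are moved to a place that no pivot uses.

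\begin{lemma} \label{lem-halve}
Let $j < 2k$ be odd.
If there is a $d$-pair at level~$j$, then there is a $(d/2)$-pair at level $j+1$.
\end{lemma}
\begin{proof}
Let $(\iota,\tau)$ be the given pair, and let $\tau^{-1} \in S_j$ be the inverse of~$\tau$ in its group.
Write $a = a_{j+1}$, and put
\[
 e = (\iota a)^m, \qquad y = a(\iota a)^{2m-1}, \qquad x = (e\,\tau\,y)(e\,\tau^{-1}y)\,.
\]
Then $e$ is idempotent, $e\,\iota\,y = e$ and $ye = y$. So $x = exe$.
The element~$e$ is a product of blocks~$\iota a$.
The element~$x$ is a product of blocks $\iota a$, $\tau a$ and $\tau^{-1}a$, in which $\tau a$ occurs.
By~\eqref{eq-blocks} we get $f_{j+1}(e) = 1$ and $f_{j+1}(x) = 0$.

Let $h : S \to \Rel_N$ be a morphism.
Apply \Cref{lem-inject} to the trivial group $\{h(e)\}$ and the factorisation $h(e) = h(e)\,h(\iota)\,h(y)$.
We obtain an injective map~$\mu$ from the pivots of $h(e)$ to the pivots of $h(\iota)$ with
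\[
 (p,\mu(p)) \in h(e\iota) \quad\text{and}\quad (\mu(p),p) \in h(\iota y)\,.
\]
Let $U$ be the image of~$\mu$, and let $\pi$ be the permutation by which $h(\tau)$ acts on the pivots of $h(\iota)$.

Suppose that $\pi(\mu(p)) \in U$, say $\pi(\mu(p)) = \mu(q)$.
By \Cref{lem-group}.1 we have $(\mu(p),\mu(q)) \in h(\tau)$ and $(\mu(q),\mu(p)) \in h(\tau^{-1})$.
Hence $(p,q) \in h(e\,\tau\,y)$ and $(q,p) \in h(e\,\tau^{-1}y)$, and so $(p,p) \in h(x)$.

It follows that $\mu$ maps the pivots~$p$ with $(p,p) \notin h(x)$ into the set $W = \{r \in U \mid \pi(r) \notin U\}$.
The sets $W$ and $\pi(W)$ are disjoint and have the same size, and $\pi$ moves all their elements.
Thus $2|W| \le d$.
\qed
\end{proof}

Passing to the next parity level costs nothing:

\begin{lemma} \label{lem-keep}
Let $j < 2k$ be even.
If there is a $d$-pair at level~$j$, then there is a $d$-pair at level $j+1$.
\end{lemma}
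\begin{proof}
Let $(e,x)$ be the given pair, and write $a = a_{j+1}$.
Let $T \subseteq S_{j+1}$ be the semigroup generated by $ea$ and~$xa$.
By~\eqref{eq-blocks}, $f_{j+1}$ is a morphism from~$T$ to the group $\{-1,1\}$, with $f_{j+1}(ea) = 1$ and $f_{j+1}(xa) = -1$.
Let $\iota$ be an idempotent in the minimal ideal of~$T$.
As $T$ is finite, $\iota T\iota$ is a group with identity~$\iota$, see~\cite[Chapter~3]{Howie95}.
In this group put
\[
 g = \iota\,e\,a\,\iota, \qquad g' = \iota\,x\,a\,\iota, \qquad \tau = g'g^{-1}.
\]
Then $f_{j+1}(\iota) = 1$ and $f_{j+1}(\tau) = -1$.

Let $h : S \to \Rel_N$ be a morphism.
Apply \Cref{lem-inject} to the group $h(\iota T\iota)$ and the factorisation $h(g) = h(\iota)\,h(e)\,h(a\iota)$.
We obtain an injective map~$\mu$ from the pivots of $h(\iota)$ to the pivots of $h(e)$ with
\[
 (p,\mu(p)) \in h(\iota e) \quad\text{and}\quad (\mu(p),\,p\cdot h(g)) \in h(ea\iota)\,.
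\]
For all but at most $d$ pivots~$p$ we have $(\mu(p),\mu(p)) \in h(x)$.
For these pivots, $(p,\,p\cdot h(g)) \in h(\iota\,exe\,a\iota) = h(g')$.
By \Cref{lem-group}.3 we get $p\cdot h(g') = p\cdot h(g)$, i.e., $h(\tau)$ fixes~$p$.
\qed
\end{proof}

In both lemmas the new pair is chosen independently of~$h$. This is why a single pair of words defeats all NFAs at once.

\begin{proof}[of \Cref{thm-main}]
As $m$ is even, $(a_1^m, a_1^{m+1})$ is an $N$-pair at level~$1$.
Apply \Cref{lem-halve,lem-keep} alternately, $k-1$ times each.
This gives a $d$-pair $(\iota,\tau)$ at level $2k-1$ with $d = N/2^{k-1} < 2$.
A permutation that moves fewer than two points is the identity.
So, by \Cref{lem-group}.2, we have $h(\tau) = h(\iota)$ for every morphism $h : S \to \Rel_N$, and hence $\tau = \iota$.
This contradicts $f_{2k-1}(\tau) \neq f_{2k-1}(\iota)$.
Thus $K_k$ is not a union of $\equiv_N$-classes.
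\qed
\end{proof}

\section{Succinctness} \label{sec-succinctness}

We apply \Cref{thm-main} in the following form.
Call a language~$L$ \emph{$N$-hard} if there are nonempty words $u,v$ with $uu \equiv_N u \equiv_N v$ such that, for all $t \ge 1$ and $w_1,\ldots,w_t \in \{u,v\}$,
\[
 w_1\cdots w_t \in L \quad\Longleftrightarrow\quad w_1 = \cdots = w_t = u\,,
\]
where $u \neq v$.

\begin{lemma} \label{lem-hard}
The language $K_k$ is $(2^k-1)$-hard.
\end{lemma}
\begin{proof}
Let $N = 2^k-1$, and take $u_0 \in K_k$ and $v_0 \notin K_k$ with $u_0 \equiv_N v_0$.
Choose $m \ge 1$ such that the class of $u = (u_0a_{2k})^m$ is idempotent, and put $v = (v_0a_{2k})^m$.
Appending~$a_{2k}$ does not change the value of~$f_{2k}$, and $f_{2k}$ is multiplicative on words that end in~$a_{2k}$.
So $u$ and~$v$ are as required.
\qed
\end{proof}

\subsection{Nondeterministic Automata} \label{sub-nfa}

\begin{proposition} \label{prop-nfa}
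Let $L$ be $N$-hard.
\begin{enumerate}
\item $L$ is not a Boolean combination of languages of NFAs with at most $N$ states each.
\item Every NFA for~$L$ has an SCC with more than $N$ states.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $u,v$ be as in the definition.
A Boolean combination as in item~1 contains both $u$ and~$v$ or neither.

For item~2, suppose that an NFA for~$L$ has $t$ SCCs, each with at most $N$ states.
An accepting run on~$u^t$ reads one of the copies of~$u$ within a single SCC.
This SCC is itself an NFA with at most $N$ states, so $v$ labels a path between the same two states.
Hence the NFA accepts a word $u^i v u^{t-1-i}$, which is not in~$L$.
\qed
\end{proof}

\subsection{Polynomially Ambiguous Weighted Automata} \label{sub-poly}

Call an automaton \emph{loop-unambiguous} if no state has two different cycles with the same label.
A polynomially ambiguous automaton becomes loop-unambiguous when we delete the states that lie on no accepting run~\cite{WS91}.
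Indeed, two such cycles with label~$w$ would give at least $2^t$ accepting runs on a word of the form $xw^ty$.
The disjoint union of any number of UFAs, with arbitrary initial weights, is also loop-unambiguous. So the next theorem covers linear combinations of UFAs.

\begin{theorem} \label{thm-poly}
Let $L$ be $N$-hard.
Every loop-unambiguous weighted automaton with support~$L$, over any field, has an SCC with more than $N$ states.
\end{theorem}
\begin{proof}
Let $\B = (Q,\Sigma,M,\alpha,\eta)$ be such an automaton, and suppose that all its SCCs have at most $N$ states.
Let $u,v$ witness that $L$ is $N$-hard.
On each SCC~$C$, the words $u$ and~$v$ induce the same transition relation~$E_C$, which is idempotent and hence transitive.
It is also antisymmetric.
For if $p \neq q$ and $(p,q),(q,p) \in E_C$, then $(p,p) \in E_C$, and $uu$ labels two different cycles at~$p$.

Number the states $1,\ldots,s$ by listing the SCCs in topological order, and each SCC~$C$ in a linear order that contains~$E_C$.
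Then $M(u)$ and $M(v)$ are both upper triangular.
Let $p \in C$.
If $(p,p) \notin E_C$, then $M(u)_{p,p} = M(v)_{p,p} = 0$.
Otherwise $v$ labels exactly one cycle at~$p$, so $M(v)_{p,p} \neq 0$.
In both cases there is a scalar~$\lambda_p$ such that the upper triangular matrix
\[
 Z_p \ = \ M(u) - \lambda_p M(v)
\]
has a zero at position $(p,p)$.
So $Z_p$ maps the span of the first $p$ unit column vectors into the span of the first $p-1$.
It follows that $Z_1 Z_2\cdots Z_s = 0$.

Now expand the product $\alpha Z_1\cdots Z_s\eta$.
One term is $L_\B(u^s)$, which is nonzero.
Every other term is a multiple of some $L_\B(w_1\cdots w_s)$, where all $w_i \in \{u,v\}$ and at least one $w_i$ is~$v$.
These terms are zero.
So $\alpha Z_1\cdots Z_s\eta \neq 0$, a contradiction.
\qed
\end{proof}

We can now determine the cost of the conversions.

\begin{corollary} \label{cor-tight}
Let $n \ge 2$.
Over unrestricted alphabets, the worst-case number of states needed to convert an IFA with $n$ states to each of the following lies between $2^{\lfloor n/2\rfloor}$ and $\sqrt{n+1}\cdot 2^{n/2}$:
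\begin{enumerate}
\item a UFA;
\item an NFA;
\item a Boolean combination of NFAs, where only the largest NFA is counted;
\item a polynomially ambiguous weighted automaton over a given field, required to have either the same values or just the same support.
\end{enumerate}
For the lower bound, $n$ letters suffice.
\end{corollary}
\begin{proof}
A UFA is a special case of each model, so the upper bound follows from \Cref{prop-upper}.
For the lower bound take $K_k$ with $k = \lfloor n/2\rfloor$, and combine \Cref{lem-small,lem-hard} with \Cref{prop-nfa} and \Cref{thm-poly}.
\qed
\end{proof}

We do not know whether the factor $\sqrt{n+1}$ is needed.

\subsection{Two-Letter Alphabets} \label{sub-binary}

Over two letters we lose a logarithmic factor in the exponent.

\begin{proposition} \label{prop-binary}
For every $k \ge 2$ there is an IFA over $\{0,1\}$ with $O(k\log k)$ states whose language is $(2^k-1)$-hard.
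Hence, over two letters, each conversion in \Cref{cor-tight} needs $2^{\Omega(n/\log n)}$ states in the worst case.
\end{proposition}
\begin{proof}
Let $\ell = \lceil\log_2 2k\rceil$, and let $c : \Sigma_{2k}^* \to \{0,1\}^*$ be the morphism that maps $a_j$ to the $\ell$-bit expansion of $j-1$, most significant bit first.
It is injective, and $w \equiv_N w'$ implies $c(w) \equiv_N c(w')$.
So $c(K_k)$ is $(2^k-1)$-hard.

We implement~\eqref{eq-explicit} bit by bit.
Keep the states $1,\ldots,2k$ of~$\A_{2k}$, with their initial and final weights.
For $0<t<\ell$, add states $(i,t,\mathord{=})$ and $(i,t,\mathord{>})$ for all $1 \le i \le 2k$, and a state~$z$ for each $z \in \{0,1\}^t$.
The new states have initial and final weight~$0$.
Altogether there are $O(k\log k)$ states.

Started in~$i$, after reading $z \in \{0,1\}^t$ with $0<t<\ell$, the automaton is in $(i,t,\mathord{=})$, in $(i,t,\mathord{>})$ or in~$z$, according to whether the first $t$ bits of $c(a_i)$ are lexicographically equal to, greater than or less than~$z$.
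This can be maintained deterministically.
The transition that first enters a state of the third kind has weight~$\theta_i$, and the other transitions have weight~$1$.

Suppose that the $\ell$th bit completes the expansion of $j-1$.
If $i > j$, the automaton returns to~$i$ with weight~$1$.
Otherwise the current state and the last bit determine~$j$.
If $j > 2k$, there is no transition.
If $j \le 2k$, there are transitions to each of $1,\ldots,j$. They have weight~$\gamma_j$ if the current state is of the third kind, and weight $\theta_i\gamma_j$ otherwise.

Thus, on the original states, $c(a_j)$ acts like~$a_j$ and every other block of $\ell$ bits acts as zero.
Words whose length is not divisible by~$\ell$ have weight~$0$.
So this automaton is an IFA for $c(K_k)$.
\qed
\end{proof}

\subsection{Finite Matrix Monoids} \label{sub-monoids}

A monoid \emph{divides} a monoid~$T$ if it is a homomorphic image of a submonoid of~$T$.
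The transition monoid of an $N$-state NFA is a submonoid of~$\Rel_N$.
Finite monoids of rational matrices can be exponentially far from this:

\begin{corollary} \label{cor-monoid}
For every $k \ge 1$ there is a finite monoid of rational matrices, of dimension at most~$2k$, that divides no finite direct power of $\Rel_{2^k-1}$.
\end{corollary}
\begin{proof}
Let $N = 2^k-1$, and let $(Q,\Sigma_{2k},M,\alpha,\eta)$ be a minimal weighted automaton for~$f_{2k}$. By \Cref{lem-small}, $|Q| \le 2k$.
As in the proof of \Cref{prop-upper}, the vectors $\alpha M(w)$ form a finite spanning set.
Each $M(w)$ is determined by its action on this set, so the monoid $M(\Sigma_{2k}^*)$ is finite.
Suppose that it divides a power of~$\Rel_N$.
Choosing a preimage of each $M(a_j)$, we obtain morphisms $h_1,\ldots,h_t : \Sigma_{2k}^* \to \Rel_N$ such that $h_1(w),\ldots,h_t(w)$ together determine $M(w)$.
Then $u \equiv_N v$ implies $f_{2k}(u) = f_{2k}(v)$, contradicting \Cref{thm-main}.
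\qed
\end{proof}

\section{Image-Binary B\"uchi Automata} \label{sec-iba}

We recall the definition from~\cite{KW21}.
An \emph{image-binary B\"uchi automaton (IBA)} is like a weighted automaton, but has a set~$F$ of final states in place of a final vector.
A \emph{final path} is an infinite run that starts in a state of nonzero initial weight and visits~$F$ infinitely often.
Three conditions are imposed.
First, every transition on a cycle has weight~$1$, so the product of the weights along a run is well defined.
Second, the number of final paths on a word is bounded by a constant.
Third, the weights of the final paths on each word add up to $0$ or~$1$. In the latter case the word is accepted.

Let $\$$ be a new letter.
A UFA for a language~$L$ becomes an unambiguous B\"uchi automaton for $L\,\$^\omega$, and hence an IBA, by adding one state.
So, by \Cref{prop-upper}, if $L$ has an $n$-state IFA then $L\,\$^\omega$ has an IBA with at most $\sqrt{n+1}\cdot 2^{n/2}+1$ states.
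One might expect $n+1$ states to suffice. In fact the exponential blowup is necessary:

\begin{theorem} \label{thm-iba}
Every IBA for $K_k\,\$^\omega$ has an SCC with at least $2^k$ states.
\end{theorem}
\begin{proof}
Take such an IBA, with transition morphism~$M$ and initial vector~$\alpha$, and delete the states that lie on no final path.
The result is loop-unambiguous: two different cycles with label~$w$ at a remaining state would give at least $2^t$ final paths on an infinite word of the form $xw^ty$, for every~$t$.

Each remaining state~$q$ is reachable. So only finitely many runs from~$q$ on~$\$^\omega$ visit~$F$ infinitely often. Let $\eta_q$ be the sum of their weights.
For $w \in \Sigma_{2k}^*$, the number $\alpha M(w)\eta$ is the weight of $w\,\$^\omega$, which is $f_{2k}(w)$.
Hence, after removing the $\$$-transitions, we have a loop-unambiguous weighted automaton with support~$K_k$.
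By \Cref{lem-hard} and \Cref{thm-poly} it has an SCC with at least $2^k$ states, and this SCC is contained in an SCC of the IBA.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR11}
Berstel, J., Reutenauer, C.: Noncommutative Rational Series with Applications. Cambridge University Press (2011)

\bibitem{dDNNF}
d-DNNF is not polynomially closed under negation. arXiv:2612.32138 (2026)

\bibitem{GKY22}
G\"o\"os, M., Kiefer, S., Yuan, W.: Lower bounds for unambiguous automata via communication complexity. In: ICALP (2022)

\bibitem{Howie95}
Howie, J.M.: Fundamentals of Semigroup Theory. Oxford University Press (1995)

\bibitem{IK22}
Indzhev, E., Kiefer, S.: On complementing unambiguous automata and graphs with many cliques and cocliques. Inf. Process. Lett. \textbf{177} (2022)

\bibitem{KP21}
Kaznatcheev, A., Panangaden, P.: Weighted automata are compact and actively learnable. Inf. Process. Lett. \textbf{171} (2021). arXiv:2011.10498

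\bibitem{KR26}
Kiefer, S., Ryzhikov, A.: The asymptotic size of finite irreducible semigroups of rational matrices. arXiv:2601.01236 (2026)

\bibitem{KW21}
Kiefer, S., Widdershoven, C.: Image-binary automata. arXiv:2109.01049 (2021)

\bibitem{KupW22}
Kupavskii, A., Weltge, S.: Binary scalar products. J. Combin. Theory Ser. B \textbf{156} (2022)

\bibitem{Leung98}
Leung, H.: Separating exponentially ambiguous finite automata from polynomially ambiguous finite automata. SIAM J. Comput. \textbf{27}(4) (1998)

\bibitem{MP69}
Montague, J.S., Plemmons, R.J.: Maximal subgroups of the semigroup of relations. J. Algebra \textbf{13} (1969)

\bibitem{OpenAI26}
OpenAI: An exponential state lower bound for two-way nondeterministic complementation. Preprint, \texttt{github.com/openai/math} (2026)

\bibitem{PS24}
Puch, A., Smertnig, D.: Factoring through monomial representations: arithmetic characterizations and ambiguity of weighted automata. arXiv:2410.03444 (2024)

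\bibitem{Raskin18}
Raskin, M.: A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton. In: ICALP (2018)

\bibitem{ST25}
Sudakov, B., Tomon, I.: Matrix discrepancy and the log-rank conjecture. Math. Program. (2025)

\bibitem{Valiant79}
Valiant, L.G.: Completeness classes in algebra. In: STOC (1979)

\bibitem{WS91}
Weber, A., Seidl, H.: On the degree of ambiguity of finite automata. Theor. Comput. Sci. \textbf{88}(2) (1991)

\end{thebibliography}

\end{document}
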